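# Lower Bounds on Finite Optimal Control in CTMDPs with One or Two Decision Locations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal control for time-bounded reachability in continuous-time Markov decision processes (CTMDPs) is known to be finite: an optimal scheduler needs only finitely many switches between positional strategies. We show that no polynomial in the number of locations and positional strategies bounds the number of switches. This holds even if all exit rates and the time bound are 1 and only a single location offers a choice. For every fixed $n\ge 8$, there are such CTMDPs with $n$ locations and at most $k$ actions in which every exactly optimal late scheduler switches $\Omega(k^{\lfloor n/4\rfloor-1})$ times. With two decision locations, we force $2^{\Omega(n)}$ switches using $O(n^2)$ actions and rates of polynomial bit length. Both results need cycles: for acyclic CTMDPs with a fixed number of decision locations, polynomially many switches suffice.

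## 1 Introduction

Continuous-time Markov decision processes (CTMDPs) describe systems in which random delays meet controlled choices. A basic task in their analysis is the *time-bounded reachability problem*, which asks for a scheduler that maximises the probability of entering a goal region before a deadline.

Rabe and Schewe [1] proved that this problem has *finite* optimal control, for CTMDPs as well as for games. The available time can be cut into finitely many intervals such that an optimal scheduler is positional on each of them. (For finite-horizon rewards, piecewise constant optimal policies go back to Miller [2].) Their proof ends with a compactness argument and does not say how many switching points there are.

This number matters. Adaptive numerical methods [3] are fast when the optimal decisions rarely change, and the conditional decision procedure of Majumdar, Salamati, and Soudjani [5] enumerates the switching points. The published examples we know are mild: a game that Fearnley et al. [4] designed to switch often has about 200 locations and shows several hundred switching points. In control theory, finiteness and the existence of uniform bounds have been studied for piecewise affine systems [6, 7]. In discrete time, optimal strategies can have superpolynomial periods [8], but they cannot switch more often than the horizon allows.

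One might hope that finite control is small at least when there is little to choose from. The counters behind the lower bounds for strategy improvement [9, 10], for example, store each digit in the decisions at dedicated states. If only one location offers a choice, among $k$ actions, then there are just $k$ positional strategies, and there is no room for such digits. We show that optimal control can count nevertheless.

**Contributions.** We give two lower bounds for exactly optimal late scheduling. Both hold for all $m\ge1$ and $d\ge2$, in CTMDPs whose exit rates and time bound are 1.

First, *two* decision locations with at most $3m^2d$ actions each can force $\Omega(d^m/m)$ switching points in a CTMDP with $2m+5$ locations. The rates have bit length polynomial in $m$ and $\log d$. For $d=2$, the optimal scheduler thus switches exponentially often between $O(m^4)$ positional strategies.

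Second, *one* decision location with at most $2^{O(m^2)}d$ actions can force $d^m$ switching points in a CTMDP with $4m+4$ locations. The rates are rational, but we do not bound their bit length.

In both constructions, the digits of a counter are stored in the values of locations without a choice. The digits take turns in using the decision locations, and each works at a much smaller amplitude than the next slower one. We also show that this sharing is impossible without cycles.

**Structure of the Paper.** After the preliminaries, Section 3 translates piecewise affine differential equations into CTMDPs. We treat two decision locations first, in Section 4, because the counter is easier to see there. Section 5 carries the idea over to a single decision location. Section 6 considers changes to the setting. Two technical proofs are given in the appendix.

## 2 Preliminaries

A CTMDP has a finite set of locations, an initial location, an absorbing goal region, and, for each location $l$, a finite non-empty set of enabled actions $a$ with rational rates $\mathbf R(l,a,l')\ge0$. It is *normed* if $\sum_{l'}\mathbf R(l,a,l')=1$ for every enabled action. A *decision location* is a location with more than one enabled action. We write $x_+=\max(x,0)$.

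**Schedulers.** We use the measurable late schedulers of [1]. They may depend on the timed history, may randomise, and may revise their decision while waiting in a location. A scheduler is *optimal* if it maximises the probability of reaching the goal region from the initial location within the time bound $T$.

**Time-Bounded Reachability Probability.** Let $v_l(t)$ be the optimal probability from $l$ when $t$ time units *remain*. By [1, Section 3], $v$ is the solution of

$$\dot v_l=\max_a\sum_{l'}\mathbf R(l,a,l')\,(v_{l'}-v_l),\tag{1}$$

where $v(0)$ is the indicator vector of the goal region. We call the sum in (1) the *gain* of $a$.

**Switching Points.** A CTMDP *needs $S$ switching points* if there are $S$ disjoint open time intervals with the following property: for every optimal scheduler, the decision it makes while waiting for the first transition is not almost everywhere constant on any of them. In particular, every finite optimal control in the sense of [1] then uses more than $S$ intervals.

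## 3 From Feedback Systems to CTMDPs

In this section, we remove the sign constraints that rates impose on (1). Majumdar et al. [5] showed that CTMDPs can simulate linear differential equations. We need a version in which maxima are fed back into the system, at the cost of one decision location each.

A *feedback system* of dimension $p$ with $c\in\{1,2\}$ controls is an initial value problem

$$\dot\xi=A\xi+b+Cu,\qquad u_i=\max_{\varphi\in F_i}\varphi(\xi)\quad(i=1,\dots,c).$$

The $F_i$ are finite families of affine functions, which we also call actions, and the entries of $C$ lie in $[-1,1]$. The system has *speed* at most $L$ if the rows of $A$ and the linear parts of all actions have $\ell_1$-norm at most $L$. It *alternates $S$ times with margin $\Delta>0$* on $[0,H]$ if there are times $t_0<\dots<t_S$ in $[0,H]$ such that no action in $F_1$ is within $\Delta$ of $u_1$ at two consecutive ones.

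**Lemma 1.** *Let a feedback system of speed at most $L$ alternate $S$ times with margin $\Delta$ on $[0,H]$. Let $n=p+c+3$ and $T\ge4nLH$. Then there is a normed CTMDP with $n$ locations that needs $S$ switching points for the time bound $T$. It has $c$ decision locations, with $|F_1|,\dots,|F_c|$ actions.*

*If $M\ge2$ bounds $1/\Delta$, $H/T$, $T/H$, and the absolute values of all coefficients and initial values, then $O(T+\log(nM))$ bits per rate suffice.*

*Proof.* Put $\zeta(t)=\int_0^tu$ and use the $p+c$ variables $x=(\zeta,\ \xi-\xi(0)-C\zeta)$. After rescaling time from $[0,H]$ to $[0,T]$, we have

$$\dot x_i=\max_a\Big(b_{ia}+\sum_jg_{iaj}x_j\Big),\qquad x(0)=0,\tag{2}$$

where only the first $c$ variables have more than one action, and $\sum_j|g_{iaj}|\le3LH/T\le\frac3{4n}$. Dividing $x$ by a positive constant ensures $|b_{ia}|\le\frac1{2n}$.

The CTMDP has the locations $1,\dots,p+c$, $\mathit{ref}$, $\mathit{pre}$, and $\mathit{goal}$. It starts in $1$, and its goal region is $\{\mathit{goal}\}$. The locations $\mathit{pre}$ and $\mathit{goal}$ move to $\mathit{goal}$ with rate 1, and $\mathit{ref}$ moves to every location with rate $\frac1n$. Action $a$ in location $i$ has the rates

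$$\tfrac1n+g_{iaj}\ \text{ to }j,\qquad \tfrac1n-\sum_jg_{iaj}\ \text{ to }\mathit{ref},\qquad \tfrac1n-b_{ia}\ \text{ to }\mathit{pre},\qquad \tfrac1n+b_{ia}\ \text{ to }\mathit{goal}.$$

They are at least $\frac1{4n}$ and sum to 1. As $v_{\mathit{goal}}-v_{\mathit{pre}}=e^{-t}$, equation (1) shows that the functions $e^t(v_i-v_{\mathit{ref}})$ solve (2), so they equal the $x_i$. Differences of gains in location 1 are therefore positive multiples of the differences of the corresponding actions in $F_1$. This gives $S+1$ times such that no action has maximal gain at two consecutive ones, with a margin of at least $e^{-T}(nM)^{-O(1)}$.

Changing each rate by at most $\eta$, while keeping the CTMDP normed, changes the gains by $O(n\eta e^{2T})$ by Gronwall's inequality. We can thus round the rates to rationals of the claimed length and keep this property.

Finally, the first transition occurs after a time $s$ with density $e^{-s}$, whatever the scheduler does. Let $\pi_s$ be its decision at that time. Its reachability probability is at most

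$$\int_0^Te^{-s}\sum_a\pi_s(a)\sum_{l}\mathbf R(1,a,l)\,v_l(T-s)\,ds.$$

By (1), this equals $v_1(T)$ only if $\pi_s$ is supported on actions of maximal gain for almost all $s$. If an optimal $\pi_s$ were almost everywhere constant between two consecutive ones of our $S+1$ times, then by continuity some action would have maximal gain at both. ∎

## 4 Two Decision Locations

In this section, we build a counter with $m$ digits in base $d$ that is driven by a single signal $u=u_1-u_2$. Each digit is a slowly rotating clock. When a digit advances, its clock triggers a pulse in $u$, which resets the clocks of all faster digits.

The pulse reaches all other clocks as well. We therefore give the clocks different frequencies and prescribe the Fourier transform of the pulse at each of them. While they are being reset, the faster clocks show meaningless values. To keep their actions from interfering, we raise $u_1$ and $u_2$ by a common *shield*, which cancels in $u$.

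**Theorem 1.** *For all $m\ge1$, $d\ge2$, and $T\ge1$, there is a normed CTMDP with $n=2m+5$ locations that needs at least $d^mT/(28n)-2$ switching points for the time bound $T$. It has two decision locations with at most $3m^2d$ actions each, and its rates have $O(T)+\mathrm{poly}(m,\log d)$ bits.*

*Proof.* The construction has a parameter $\varepsilon\in(0,1)$. We write $B$ for bounds of the form $2^{\mathrm{poly}(m,\log d)}$ that do not depend on $\varepsilon$ and may grow from line to line. All requirements on $\varepsilon$ will have the form $\varepsilon B\le1$.

**Clocks and rounds.** Let $P=d^m$, $\lambda_j=2\pi j/(mP)$, and $\varepsilon_j=\varepsilon^{m+1-j}$. The clocks $z_1,\dots,z_m\in\mathbb C$ obey

$$\dot z_j=\mathrm i\lambda_jz_j+u/\varepsilon_{j+1}.\tag{3}$$

For an integer $\tau\ge0$, *round* $\tau$ consists of the times $\tau+s$ with $|s|\le\frac12$, and its *core* of those with $|s|\le\frac14$. Its *level* is the least $j\le m$ with $d^j\nmid\tau$, or $m$ if there is none. Its *type* is $(j,\tau\bmod d^j)$, where $j$ is its level. There are at most $md$ types, and consecutive rounds have different types.

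Let $a_l^-\in\{1,\dots,d^l\}$ and $a_l^+\in\{0,\dots,d^l-1\}$ be congruent to $\tau$ modulo $d^l$. The *intended* values of the clocks are

$$z_l=e^{\mathrm i\lambda_l(a_l^-+s)}\ \text{ before the core},\qquad z_l=e^{\mathrm i\lambda_l(a_l^++s)}\ \text{ after the core}.$$

They fit together where two rounds meet, and we start with them at time $-\frac12$. In a round of level $j$, the two expressions agree for all $l\ge j$. (For $l=m$, recall that $\lambda_mP=2\pi$.)

**Actions.** Consider the affine function

$$W_j(c,w)=\operatorname{Re}(z_je^{-\mathrm i\lambda_jc})-\cos(\lambda_jw),\qquad 0<w\le\tfrac12.$$

For $z_j=e^{\mathrm i\lambda_jx}$, it is positive exactly if the distance from $x$ to $c$, on a circle of length $2\pi/\lambda_j\ge P$, is less than $w$. Its absolute value is at least $1/B$ if this distance differs from $w$ by at least $\frac1{16m}$.

Cut $[-\frac14,\frac14]$ into $2m$ cells of equal length, with midpoints $s_1,\dots,s_{2m}$. A type $(j,a)$ has the shield $\sigma=W_j(a,\frac12)$ and the *bumps* $b_r=W_j(a+s_r,\frac1{16m})$. For weights $\theta\in\mathbb R^{2m}$, chosen below for each type, it contributes the actions

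$$\varepsilon_j\sigma,\ \ \varepsilon_j\big(\sigma+(\theta_r)_+b_r\big)\ \text{ to }F_1,\qquad\qquad \varepsilon_j\sigma,\ \ \varepsilon_j\big(\sigma+(-\theta_r)_+b_r\big)\ \text{ to }F_2.$$

Each family has at most $md(2m+1)\le3m^2d$ members.

**Choosing the weights.** Fix a type $(j,a)$. On the core, solve

$$\dot z_j=\mathrm i\lambda_jz_j+\varepsilon U,\qquad U=\sum_r\theta_r\,(b_r)_+,$$

from the intended initial value, and put

$$G_\varepsilon(\theta)=\Big(\int_{-1/4}^{1/4}U(s)e^{-\mathrm i\lambda_ls}\,ds\Big)_{l=1,\dots,m}.$$

By (3), the input $u=\varepsilon_jU$ takes all clocks to their intended values at the end of the core exactly if $G_\varepsilon(\theta)=g$, where

$$g_l=\frac{\varepsilon_{l+1}}{\varepsilon_j}\big(e^{\mathrm i\lambda_la_l^+}-e^{\mathrm i\lambda_la_l^-}\big).$$

The vector $g$ depends only on the type. As $g_l=0$ for $l\ge j$, we have $\|g\|_\infty\le2$.

If the term $\varepsilon U$ is dropped, the $(b_r)_+$ are translates of one even function $\psi$. The resulting map $G_0:\mathbb R^{2m}\to\mathbb C^m$ is linear:

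$$G_0(\theta)_l=\hat\psi_l\sum_r\theta_re^{-\mathrm i\lambda_ls_r},\qquad \hat\psi_l=\int\psi(s)\cos(\lambda_ls)\,ds\ge1/B.$$

Up to factors of modulus 1, the sums and their conjugates are the values of $\sum_r\theta_rX^{r-1}$ at the $2m$ points $e^{\mp\mathrm i\lambda_l/(4m)}$. These points are $\Omega(1/(m^2P))$ apart. By Lagrange interpolation, $G_0$ is invertible with $\|G_0^{-1}\|\le B$.

On the ball $\|\theta\|_\infty\le3\|G_0^{-1}\|$, Gronwall's inequality shows that the term $\varepsilon U$ changes $z_j$ by at most $\varepsilon B$. Hence $\|G_\varepsilon(\theta)-G_0(\theta)\|_\infty\le\varepsilon B\le1$. The continuous map

$$\theta\mapsto G_0^{-1}\big(g-G_\varepsilon(\theta)+G_0(\theta)\big)$$

therefore sends the ball into itself. Brouwer's theorem provides a fixed point, which satisfies $G_\varepsilon(\theta)=g$. We use these weights.

**The solution.** We now have a continuous trajectory of (3), with $u=\varepsilon_jU$ in the cores and $u=0$ elsewhere. We check that $u=u_1-u_2$ holds along it, so that it is the solution of the feedback system.

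Consider a round of type $(j,a)$. For every other type $(l,a')$, the integers $a_l^\pm$ are not congruent to $a'$ modulo $d^l$. They have distance at least 1 from $a'$ on the circle of clock $l$.

Outside the core, the bumps of all types are thus negative. Both maxima equal the largest of the actions $\varepsilon_l\sigma$, and $u_1-u_2=0$.

Inside the core, each clock $l\ge j$ is within $\varepsilon B$ of its undisturbed rotation. So the shield of $(j,a)$ is at least $1/B$, at most one of its bumps is positive at a time, and all actions of the other types of level at least $j$ are negative. For $l<j$, we have $|z_l|\le1+B\varepsilon_j/\varepsilon_{l+1}$, so the actions of level $l$ are at most $B\varepsilon\varepsilon_j$. Both maxima are therefore attained within the type $(j,a)$, with a margin of $\varepsilon_j/B$ over all other types. Their difference is $\varepsilon_j\sum_r\theta_r(b_r)_+=\varepsilon_jU$.

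**Counting.** Consecutive rounds have different types. Using their centres, we see that the system alternates at least $H-2$ times in $H$ time units, with margin $\varepsilon^m/B$.

In the real and imaginary parts of $\xi_j=\varepsilon_{j+1}z_j$, it is a feedback system of dimension $2m$. The rows of $A$ have norm $\lambda_j\le7/P$, and the linear parts of the actions have norm at most $\varepsilon B\le7/P$. All requirements are met by some $\varepsilon=2^{-\mathrm{poly}(m,\log d)}$. Lemma 1 with $L=7/P$ and $H=PT/(28n)$ completes the proof. ∎

## 5 A Single Decision Location

In this section, we show that a counter can also be run from one decision location.

**Theorem 2.** *For every $m\ge1$, there is a constant $C_m=2^{O(m^2)}$ with the following property. For all $d\ge2$ and $T>0$, there is a normed CTMDP with $4m+4$ locations that needs $d^m$ switching points for the time bound $T$. It has a single decision location, with at most $C_md$ actions.*

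For fixed $n\ge8$ and at most $k$ actions, this gives $\Omega(k^{\lfloor n/4\rfloor-1})$ switching points. For $d=2^{m^2}$, it gives $2^{m^3}$ switching points with $2^{O(m^2)}$ positional strategies. This rules out every polynomial bound in the number of locations and positional strategies.

With one control, we cannot subtract, and all pulses are non-negative. We therefore drive each clock by the difference between a positive offset and $u$. The offset is supplied by the next slower clock, and it drifts slightly. As a result, the pulse needed for a reset depends on all slower digits, and we cannot afford separate actions for each combination of them. Instead, we show that the dependence is polynomial to any required order, and we reproduce it by bumps that read the slower clocks.

We fix $m$ and $d$, let a parameter $\delta>0$ tend to 0, and put

$$\gamma=\delta^{4m+6},\qquad\eta_0=1,\qquad\eta_j=\gamma^{10^j}\ \ (1\le j\le m),\qquad N=4(4m+6)10^m.$$

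Then $\delta^N=\eta_m^4$. The constants hidden in $O$, $\Omega$, and $\asymp$ may depend on $m$ and $d$, but not on $\delta$. This time, level 1 is the slowest.

**Shields and Bumps.** The *moment vector* of a function $U$ on $[0,1]$ is $\big(\int_0^1s^rU(s)\,ds\big)_{0\le r<4m}$. Let $\mu^0$ be the moment vector of the constant 1. The *jet* of a smooth function of $\omega\in\mathbb R^m$ is its Taylor polynomial of degree less than $N$ at 0. Let $\mathcal L$ be the space of polynomials $\sum_lf_l(\omega_l)$ with $\deg f_l\le4$ and $f_l(0)=0$.

**Lemma 2.** *There are $\alpha\in(0,\frac14)$, $\rho\in(0,\frac12)$, $h>0$, and at most $8mN^m$ triples $(c_i,\ell_i,\theta_i^0)\in(0,1)\times\mathcal L\times(0,\infty)$, all depending only on $m$, such that*

$$\sigma(s)=\rho\,(s-\alpha)(1-\alpha-s)\qquad\text{and}\qquad b_i(s,\omega)=h^2\big(1+\ell_i(\omega)\big)-(s-c_i)^2$$

*have the following properties.*

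1. *The intervals $[c_i-h,c_i+h]$ are disjoint and lie in $(2\alpha,1-2\alpha)$.*
2. *The jets of the moment vectors of the $(b_i)_+$ span all jets with values in $\mathbb R^{4m}$.*
3. *The moment vector of $\sigma_++\sum_i\theta_i^0(b_i)_+$ has the constant jet $\mu^0$.*

**Proof Idea:** A narrow bump acts like a point mass proportional to $(1+\ell_i)^{3/2}$. The difficulty is that the weights must be positive: for linear $\ell_i$, all masses are convex in $\omega$, and their quadratic terms cannot cancel. Terms up to degree four suffice to give every non-constant Taylor coefficient both signs. A separation argument then yields the weights.

The proof is given in Appendix A.

**Clocks.** Clock $j$ is a vector $x_j\in\mathbb R^4$. It is *reset* if $x_j=0$, and all clocks are reset at time 0. With $\beta_j=\eta_j/(\gamma\eta_{j-1})$, we define the offsets $q_0=1$ and $q_j=\eta_j^3(1+\beta_jx_{j,4})$, and let

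$$\eta_j\dot x_{j,1}=\frac{q_{j-1}-u}{\eta_{j-1}^3},\qquad\qquad\eta_j\dot x_{j,a}=x_{j,a-1}\quad(a=2,3,4).\tag{4}$$

An equivalent form is

$$q_j^{(4)}=\kappa_j(q_{j-1}-u),\qquad\kappa_j=\frac1{\gamma\eta_{j-1}^4}.\tag{5}$$

This is a chain of $4m$ integrators. The effect of an input on later states thus depends only on its first $4m$ moments.

In the *units of level $j$*, we measure time in multiples of $\eta_j$ and write $U=u/\eta_j^3$. We keep $x_1,\dots,x_j$, and describe each clock $i>j$ by $p_i=\pi_iq_i/\eta_j^3$ and its first three derivatives. Here, $\pi_j=1$ and $\pi_{i+1}=\pi_i\gamma(\eta_i/\eta_j)^4$. With $p_j=1+\beta_jx_{j,4}$, equation (5) becomes $p_{i+1}^{(4)}=p_i-\pi_iU$ for $i\ge j$.

In these units, all coefficients of the system are polynomials in $\gamma$. So are the reset values of the $p_i$ with $i>j$, and these vanish at $\gamma=0$. At $\gamma=0$, the system reads

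$$x_l'=0\ \ (l<j),\qquad x_{j,1}'=1,\quad x_{j,a}'=x_{j,a-1},\qquad p_{j+1}^{(4)}=1-U,\quad p_{i+1}^{(4)}=p_i\ \ (i>j).\tag{6}$$

**The Plan.** We first treat $u$ as a free input. For a string $\nu\in\{0,\dots,d-1\}^j$, let $t(\nu)=\sum_l\nu_l\eta_l$. If $\nu_j\le d-2$, then $[t(\nu),t(\nu)+\eta_j]$ is a *period of level $j$*, with local time $s\in[0,1]$ and *core* $[2\alpha,1-2\alpha]$. Each period contributes a *pulse* $\eta_j^3U(s)$ to the input, where $U$ is supported in $[\frac\alpha2,1-\frac\alpha2]$.

A period of level $j$ begins with $d-1$ periods of level $j+1$, followed by $d-1$ periods of level $j+2$, and so on. These take time $o(\eta_j)$ and end before its own pulse starts. We call the $d^m$ times $t(\nu)$ with $|\nu|=m$ the *counter times*. Exactly one pulse lies between two consecutive counter times, and its period ends at the later one.

**Lemma 3.** *There are affine maps $\mu_j:\mathbb R^{4j}\to\mathbb R^{4m}$ and $\Phi_j:\mathbb R^{4j}\to\mathbb R^{4j}$, with coefficients analytic in $\gamma$ near 0, for which the following holds. Suppose that the pulse of every period has the moment vector $\mu_j(w)$, where $j$ is its level and $w=(x_1,\dots,x_j)$ is taken at its start. Then every period of level $j$ ends with $(x_1,\dots,x_j)=\Phi_j(w)$ and with all faster clocks reset.*

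*At $\gamma=0$, the map $\mu_j$ is the constant $\mu^0$, and $\Phi_j$ is the flow of (6) for one time unit.*

*Proof.* We use downward induction on $j$ and consider a period that starts with the faster clocks reset. By induction, the moment vectors of its faster pulses are affine in $w$ and analytic in $\gamma$. In the units of level $j$, they carry a factor $(\eta_i/\eta_j)^4$ with $i>j$, and hence vanish at $\gamma=0$.

The final values of the $4(m-j)$ variables that describe the faster clocks are thus affine in $w$ and in the moments of $U$, with coefficients analytic in $\gamma$. By (6), at $\gamma=0$ they are

$$\int_0^1\frac{(1-s)^r}{r!}\big(1-U(s)\big)\,ds,\qquad0\le r<4(m-j).$$

These depend invertibly on the first $4(m-j)$ moments of $U$, and vanish for $\mu^0$. For small $\gamma$, we can therefore solve the reset conditions for these moments, keeping the others as in $\mu^0$. This defines $\mu_j$ and, in turn, $\Phi_j$. As all clocks are reset initially, every period does start with the faster clocks reset. ∎

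We call these moment vectors *planned*.

**Actions.** There is an *idle* action 0. In addition, for each level $j$ and digit $\tau\le d-2$, there is a *group* $(j,\tau)$ with the actions $\eta_j^3\sigma$ and $\eta_j^3(\sigma+\theta_ib_i)$. The weights $\theta_i$ may depend on the group. To obtain affine functions of the clocks, we replace the monomials in $\sigma$ and $b_i$ by the *readings*

$$s\mapsto x_{j,1}-\tau,\qquad s^2\mapsto2x_{j,2}-2\tau x_{j,1}+\tau^2,\qquad\omega_l^a\mapsto\begin{cases}\delta^a\,a!\,x_{l,a}&\text{if }l<j,\\0&\text{if }l\ge j.\end{cases}$$

There are at most $C_md$ actions, where $C_m=m(1+8mN^m)=2^{O(m^2)}$.

**Lemma 4.** *For small $\delta$, there are weights $\theta=\theta^0+o(1)$ for all groups, and pulses for all periods, such that:*

1. *Each pulse $U$ has the planned moment vector and satisfies $0\le U=O(1)$. Outside its core, $U\le\frac14$.*
2. *Between two consecutive counter times, $u$ is within $O(\delta^N)$ of the maximum of the idle action and the actions of the group $(j,\nu_j)$. Here, $j$ and $\nu$ describe the period of the one pulse between these times.*

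*Proof.* We first describe how the plan depends on the digits. Write the affine map $\Phi_l$ as a matrix $I+E$ in homogeneous coordinates. By (6), $E^5=0$ at $\gamma=0$, so $E^r=O(\gamma^{\lfloor r/5\rfloor})$. In

$$\Phi_l^{\nu_l}=\sum_r\binom{\nu_l}rE^r,$$

the coefficient of $\gamma^e$ is therefore a polynomial in $\nu_l$ of degree at most $5e+4$.

The planned state $w$ at time $t(\nu)$ is obtained by composing at most $m$ such powers. Consider any affine function of $w$ whose coefficients are analytic in $\gamma$. Its coefficient of $\gamma^e$ is a polynomial in the digits of degree at most $5e+4m$.

Now fix a group $(j,\tau)$, and put $\omega=\delta\cdot(\nu_1,\dots,\nu_{j-1},0,\dots,0)$. For $e\ge1$, we have $(4m+6)e>5e+4m$. Every term of order $e\ge1$ thus becomes $\delta$ times a polynomial in $\delta$ and $\omega$. At order 0, we have $x_{l,a}=\nu_l^a/a!$. Truncating the series, we find that the planned moment vector is

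$$\mu^0+\delta\,Q(\delta,\omega)+O(\delta^N).\tag{7}$$

In the same way, once the faster pulses of the period are over, the vector of readings is

$$r(s)=\big(s,\ s^2,\ (\omega_l^a)_{l,a}\big)+\delta\,\tilde Q(s,\delta,\omega)+\delta\int_0^s\Gamma(s-s',\delta)\,U(s')\,ds'+O(\delta^N).\tag{8}$$

The polynomials $Q$, $\tilde Q$, and $\Gamma$ depend on the group, but not on the slower digits. The integral carries a factor $\delta$ because $U$ does not affect $x_1,\dots,x_j$ in (6).

We drop the error terms, regard $\delta$, $\omega_1,\dots,\omega_{j-1}$, and $\theta$ as independent parameters, and solve (8) on $[0,1]$ together with

$$U=\max\Big(0,\ \sigma(r),\ \max_i\big(\sigma(r)+\theta_ib_i(r)\big)\Big).\tag{9}$$

As $\Gamma$ is a polynomial, this is a Lipschitz, piecewise smooth differential equation for the partial moments of $U$. For $\delta=0$, small $\omega$, and $\theta$ near $\theta^0$, its solution is $U=\sigma_++\sum_i\theta_i(b_i)_+$.

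At $(\delta,\omega,\theta)=(0,0,\theta^0)$, the maximiser in (9) changes at the distinct points $\alpha$, $1-\alpha$, and $c_i\pm h$. At each of them, exactly two candidates are maximal, and their difference has a simple zero. For nearby parameters, the maximisers therefore occur in the same order, and the times of change depend smoothly on the parameters. Hence the moment vector $\mu(\delta,\omega,\theta)$ of $U$ is smooth.

Let $J(\delta,\theta)$ be the jet in $\omega_1,\dots,\omega_{j-1}$ of $\mu(\delta,\omega,\theta)-\mu^0-\delta Q(\delta,\omega)$. By Lemma 2, $J(0,\theta^0)=0$ and $\partial_\theta J(0,\theta^0)$ is surjective. The implicit function theorem gives weights $\theta=\theta^0+o(1)$ with $J(\delta,\theta)=0$.

For actual digits, $|\omega|=O(\delta)$. By Taylor's theorem and (7), the moment vector of $U$ is then within $O(\delta^N)$ of the planned one. We make it exact by adding a function of size $O(\delta^N)$ supported on the core. There, $U$ is bounded away from 0, so it stays non-negative. The bound outside the core follows from $\sigma(s)\le\frac18$. This correction and the dropped error in (8) change both sides of (9) by $O(\delta^N)$. ∎

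We call the solution of (4) for these pulses the *planned trajectory*.

**The Speed of the System.** Let $K_i=\kappa_1\cdots\kappa_i$ and $y_i=q_i/K_i$, with $K_0=1$. We use the $y_i$ with $i\ge1$ and their first three derivatives as coordinates. By (5),

$$y_i^{(4)}=y_{i-1}-u/K_{i-1}.\tag{10}$$

All coefficients lie in $[-1,1]$. The planned input is bounded and lasts for a time $o(1)$, so the planned trajectory is bounded in these coordinates.

From (4), we get $x_{l,a}=\gamma\eta_{l-1}\eta_l^{-a}\,(q_l-\eta_l^3)^{(4-a)}$. An action of level $i$ has the factor $\eta_i^3$ and reads only $x_{i,1}$, $x_{i,2}$, and slower clocks. Its coefficients in the new coordinates are therefore

$$O(\eta_iK_i)=O\big(\gamma^{10^i-i-4(10+\dots+10^{i-1})}\big)=o(\eta_{i-1}^3).\tag{11}$$

For small $\delta$, equation (10) and our actions thus form a feedback system of dimension $4m$, with one control and speed at most 1. It remains to see that the groups do not disturb each other.

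**Lemma 5.** *Let $\delta$ be small. On the planned trajectory, between two consecutive counter times, the maximum of all actions is attained by the idle action or in the group of the one pulse between these times. At the counter times, all actions other than the idle one are at most $-\Omega(\eta_m^3)$.*

**Proof Idea:** The slower clocks show almost integral times, at which their actions are negative. In the core, the actions of the faster clocks stay below the shield by (11). Outside the core, they are negative: near a reset, the clock shows a time at which no pulse is due, and far from it, the negative multiple of $x_{i,2}$ dominates.

The proof is given in Appendix B.

*Proof of Theorem 2.* By Lemmas 4 and 5, the planned trajectory solves the feedback system up to an error of $O(\delta^N)$ in its right-hand side. By Gronwall's inequality in the coordinates (10), the true solution stays within $O(\delta^N)=O(\eta_m^4)$ of it. So do the values of all actions.

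At the $d^m$ counter times, the idle action is thus the only maximiser, with margin $\Omega(\eta_m^3)$. In the middle of each pulse, it lies $\Omega(\eta_m^3)$ below the shield. The system therefore alternates $2(d^m-1)\ge d^m$ times on an interval of length $H=O(\eta_1)$. For small $\delta$, we have $T\ge4(4m+4)H$, and Lemma 1 applies. ∎

## 6 Variances

In this section, we check which features of the setting the lower bounds depend on.

*Safety Objectives and Games.* Replacing every $b_{ia}$ by $-b_{ia}$ in the proof of Lemma 1 yields a CTMDP whose minimal reachability probabilities satisfy $e^t(v_i-v_{\mathit{ref}})=-x_i$. Both theorems therefore hold for minimisation. They also apply to continuous-time Markov games, which include CTMDPs.

*Early Schedulers.* The model of [1] also has discrete locations, which are passed in zero time. As noted in [1, Appendix D], the decision in a uniform model can be moved to a discrete location that is entered when the delay expires. This adds one location per decision location and preserves (1). No continuous location then has a choice, so early and late schedulers coincide. In this extended model, both bounds hold for the decision as a function of the time of the first transition.

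*Acyclic Models.* Call a CTMDP *acyclic* if its transitions of positive rate form no cycles other than self-loops. Here, neither lower bound survives.

**Theorem 3.** *An acyclic CTMDP with $n$ locations, of which $c$ are decision locations with at most $k$ actions each, has an optimal scheduler that is positional on each of at most $(nk^3)^c$ intervals. This holds for all rates and time bounds.*

*Proof.* We treat the decision locations in reverse topological order. Let $l$ be the next one. Consider an interval on which all other decision locations reachable from $l$ have a fixed action of maximal gain. It suffices to cut it into at most $nk^3$ parts on which the same holds for $l$.

The values of the other locations reachable from $l$ solve a triangular linear system. They lie in the solution space $\mathcal E$ of a scalar linear differential equation with constant coefficients, order less than $n$, and real characteristic roots. This space is closed under differentiation. By Rolle's theorem, its non-zero members have fewer than $n$ zeros.

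The gain of $a$ in $l$ is $r_a-E_av_l$, with $r_a\in\mathcal E$ and a constant $E_a$. The difference of two gains either lies in $\mathcal E$ or is a multiple of $w=v_l-f$ for some $f\in\mathcal E$. In the second case,

$$\dot w=\max_a\big(r_a-E_af-\dot f-E_aw\big)=g+\beta w,\qquad g=\max_a\big(r_a-E_af-\dot f\big),$$

for a bounded measurable function $\beta$. As a maximum of at most $k$ members of $\mathcal E$, the function $g$ changes its sign at most $k(n-1)$ times. The derivative of $we^{-\int\beta}$ has the sign of $g$, so $w$ changes its sign at most $kn$ times.

Cutting at the sign changes of all differences of gains yields at most $1+\binom k2kn\le nk^3$ parts. On each of them, one action has maximal gain throughout. ∎

*Approximate Control.* Our bounds concern exactly optimal schedulers. The margins in both constructions are tiny, so the bounds are compatible with the small approximately optimal schedulers of [4].

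*Small Models with One Decision Location.* Because of the factor $C_m$, Theorem 2 is superpolynomial, but not exponential, in the number of actions. We leave open whether one decision location with polynomially many actions can force exponentially many switching points.

## References

1. M. Rabe, S. Schewe. Finite optimal control for time-bounded reachability in CTMDPs and continuous-time Markov games. arXiv:1004.4005, 2010.
2. B. L. Miller. Finite state continuous time Markov decision processes with a finite planning horizon. *SIAM J. Control* 6, 1968.
3. P. Buchholz, I. Schulz. Numerical analysis of continuous time Markov decision processes over finite horizons. *Computers & Operations Research* 38, 2011.
4. J. Fearnley, M. Rabe, S. Schewe, L. Zhang. Efficient approximation of optimal control for continuous-time Markov games. arXiv:1011.0397.
5. R. Majumdar, M. Salamati, S. Soudjani. On decidability of time-bounded reachability in CTMDPs. *ICALP* 2020. arXiv:2006.05498.
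6. M. K. Camlibel, J.-S. Pang, J. Shen. Conewise linear systems: non-Zenoness and observability. *SIAM J. Control Optim.* 45, 2006.
7. J. Shen. Robust non-Zenoness of piecewise affine systems with applications to linear complementarity systems. *SIAM J. Optim.* 24, 2014.
8. K. Chatterjee, R. Ibsen-Jensen. Strategy complexity of finite-horizon Markov decision processes and simple stochastic games. arXiv:1209.3617.
9. O. Friedmann. An exponential lower bound for the parity game strategy improvement algorithm as we know it. *LICS* 2009.
10. J. Fearnley. Exponential lower bounds for policy iteration. *ICALP* 2010. arXiv:1003.3418.

# Appendix

## A Bumps with Positive Weights

In this appendix, we prove Lemma 2. Let $\chi$ range over $\frac32,\frac12,-\frac12,-\frac32,\dots$

**One variable.** We claim that, for every $e\ge1$, the coefficient of $x^e$ in $(1+f(x))^\chi$ takes both signs as $f$ ranges over the polynomials with $\deg f\le4$ and $f(0)=0$.

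For $e\le4$, take $f=\pm x^e$. For $e\ge5$, take $f=-2cx+x^2$. The coefficient is then a polynomial $G(c)$ of degree exactly $e$. If $\chi<0$, it is the Gegenbauer polynomial $C_e^{(-\chi)}$, which is orthogonal to the constants for a positive weight on $(-1,1)$. If $\chi\in\{\frac12,\frac32\}$, then

$$\int_{-1}^1(1-2cx+x^2)^\chi\,dc=\frac{(1+x)^{2\chi+2}-(1-x)^{2\chi+2}}{(2\chi+2)\,x}\qquad(|x|<1)$$

is a polynomial of degree at most 4, so $\int_{-1}^1G=0$. In both cases, $G$ takes both signs.

**Several variables.** Let $\Lambda$ be a linear functional on power series in $\omega_1,\dots,\omega_r$ that depends on finitely many coefficients. Suppose that $\Lambda(1)=0$ and that, for some $\chi$, we have $\Lambda((1+\ell)^\chi)\ge0$ for all $\ell\in\mathcal L$ in these variables. We claim that $\Lambda=0$.

We use induction on $r$, for all $\chi$ at once. The case $r=0$ is trivial. For series $g$ in the first $r-1$ variables, let $\Lambda_e(g)=\Lambda(\omega_r^eg)$. By induction, $\Lambda_0=0$. If $\Lambda\ne0$, let $e\ge1$ be minimal with $\Lambda_e\ne0$.

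Take $\ell=\ell'+f(t\omega_r)$, where $\ell'$ does not involve $\omega_r$. Dividing by $t^e$ and letting $t\downarrow0$ gives

$$\Lambda_e\big([x^e]\,(1+\ell'+f(x))^\chi\big)\ge0,$$

where $[x^e]$ extracts the coefficient of $x^e$. For $\ell'=0$, the claim for one variable implies $\Lambda_e(1)=0$. For $f=x$, we obtain $\binom\chi e\Lambda_e\big((1+\ell')^{\chi-e}\big)\ge0$ for all $\ell'$. The induction hypothesis gives $\binom\chi e\Lambda_e=0$. As $\binom\chi e\ne0$, this is a contradiction.

**Point masses.** For $c\in(0,1)$ and $\ell\in\mathcal L$, let $V(c,\ell)$ be the jet of

$$(1+\ell)^{3/2}\cdot(1,c,\dots,c^{4m-1}).$$

We claim that $\mu^0=\int_0^1V(c,0)\,dc$ lies in the interior of the convex cone generated by these jets.

Otherwise, some non-zero functional $\Lambda=(\Lambda^{(0)},\dots,\Lambda^{(4m-1)})$ is non-negative on the cone and has $\Lambda(\mu^0)\le0$. By continuity, $\Lambda(V(c,0))=0$ for all $c$. For each $c\in(0,1)$, the functional $\sum_ic^i\Lambda^{(i)}$ then meets the assumptions of the previous claim with $\chi=\frac32$, and hence vanishes. This forces $\Lambda=0$, a contradiction.

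By Steinitz's theorem, an interior point of the convex hull of a set in $\mathbb R^D$ is interior to the convex hull of at most $2D$ of its points. We apply this to the non-negative multiples of the $V(c,\ell)$, in a space of dimension at most $4mN^m$. It follows that $\mu^0$ is interior to the cone generated by at most $8mN^m$ jets $V(c_i,\ell_i)$. This property survives small changes to the point and to the generators. In particular, we may assume that the $c_i$ are distinct.

**Narrow bumps.** Choose $\alpha$ such that all $c_i$ lie in $(2\alpha,1-2\alpha)$. For small $h$ and $\omega$, the $r$-th moment of $\frac3{4h^3}(b_i)_+$ is

$$(1+\ell_i)^{3/2}\big(c_i^r+h^2\cdot(\text{a polynomial in }h\text{ and }\ell_i)\big).$$

The jet of its moment vector therefore tends to $V(c_i,\ell_i)$ as $h\to0$.

For small $h$ and $\rho$, property 1 holds, and $\mu^0$ minus the moment vector of $\sigma_+$ is interior to the cone generated by the jets of the bumps. This cone has full dimension, which is property 2. An interior point of a finitely generated cone is a combination of all generators with positive weights, which gives property 3. ∎

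## B The Groups Do Not Interfere

In this appendix, we prove Lemma 5. Let $t$ lie between the consecutive counter times $t(\nu)$ and $t(\nu^+)$, endpoints included. Let $j$ be the level of the *present* pulse, the one between them. Then $\nu_i=d-1$ for all $i>j$.

We use one observation repeatedly. For $\omega=0$ and $s\notin(0,1)$, the functions $\sigma$ and $\sigma+\theta_i^0b_i$ are negative and bounded away from 0. So suppose that $x_{l,a}=s_l^a/a!+o(1)$ for a bounded $s_l$, and that the slower clocks are bounded. Then the actions of the group $(l,\tau)$ are at most $-\Omega(\eta_l^3)$, provided that $s_l$ is within $o(1)$ of the complement of $(\tau,\tau+1)$.

**Levels $l\le j$.** Clock $l$ was reset at $t_l=t(\nu_1\dots\nu_{l-1})$. Put $s_l=(t-t_l)/\eta_l$, so that $0\le s_l\le d$. Since $t_l$, there have only been pulses of level at least $l$, and hence $u=O(\eta_l^3)$. Induction on $l$ in (4) gives

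$$x_{l,a}=s_l^a/a!+o(1),\qquad q_l=(1+o(1))\,\eta_l^3.$$

For $l<j$, we have $s_l=\nu_l+o(1)$, and for $l=j$, we have $s_j\in[\nu_j,\nu_j+1]$. The observation thus covers all groups of these levels except $(j,\nu_j)$. At the two counter times, it covers this group as well.

**Levels $i>j$, inside the core.** By (11), these actions are $o(\eta_j^3)$. The shield action of the group $(j,\nu_j)$ is $\Omega(\eta_j^3)$ and dominates them.

**Levels $i>j$, outside the core.** For $l>j$, let $t_l=t(\nu_1\dots\nu_{l-1})$ if $t$ lies before the core, and $t_l=t(\nu^+)$ if it lies after the core. Clock $l$ is reset at $t_l$, and we again put $s_l=(t-t_l)/\eta_l$. We first show that, for all times $t$ between $t_l$ and the core,

$$|x_{l,a}|\asymp|s_l|^a\,\frac{q_{l-1}}{\eta_{l-1}^3},\qquad x_{l,2},\,x_{l,4}\ge0,\qquad q_l\asymp\eta_l^3+\kappa_l(t-t_l)^4q_{l-1}.\tag{12}$$

We use induction on $l$, starting from $q_j\asymp\eta_j^3$. By the induction hypothesis, $q_{l-1}$ is within constant factors of a polynomial in $|t-t_l|$ with non-negative coefficients and degree at most $4m$. For $l>j+1$, this uses $|t-t_{l-1}|=|t-t_l|+|t_l-t_{l-1}|$.

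Moreover, $0\le u\le q_{l-1}/2$ in this range. There are two kinds of pulses to consider:

- Pulses other than the present one have level at least $l$. Their size is $O(\eta_l^3)$, while $q_{l-1}\ge\eta_{l-1}^3/2$.
- The present pulse is at most $\eta_j^3/4$ outside its core. On its support, $|t-t_{l'}|=\Omega(\eta_j)$ for all $l'>j$. As $\kappa_{l'}\eta_j^4\ge1/\gamma$, the induction hypothesis gives $q_{l-1}\ge\dots\ge q_j\ge\eta_j^3/2$.

Integrating (4) from $t_l$ up to four times now gives (12).

Next, we show that

$$|x_l|=O(1+x_{i,2})\qquad\text{for all }l<i.\tag{13}$$

The clocks $l\le j$ are bounded, so let $j<l<i$. If $|s_l|\le2d$, then also $|s_{l'}|\le2d$ for $j<l'<l$, and (12) shows inductively that all clocks up to $l$ are bounded.

If $|s_l|>2d$, then $|t-t_{l'}|\ge\eta_l$ for all $l'>l$. As $\kappa_{l'}\eta_l^4\ge1/\gamma$, equation (12) gives $q_{i-1}\ge q_l\ge\eta_l^3\beta_lx_{l,4}$. It also gives $x_{l,4}=\Omega(|x_l|)$. Hence

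$$x_{i,2}=\Omega\Big(\frac{\eta_l^2}{\eta_i^2}\cdot\frac{q_{i-1}}{\eta_{i-1}^3}\Big)=\Omega\Big(\frac{\eta_l^2\beta_l}{\eta_i^2}\,|x_l|\Big)=\Omega(|x_l|),$$

which proves (13).

By (13), every action of level $i$ has the form

$$\eta_i^3\Big(A_0+A_1x_{i,1}-A_2x_{i,2}+O\big(\delta(1+x_{i,2})\big)\Big),$$

where $A_0$ and $A_1$ are bounded and $A_2$ is positive and bounded away from 0. By (12), we have $x_{i,2}=\Omega(s_i^2)$ and $x_{i,2}=\Omega(|s_i|\,|x_{i,1}|)$. There is thus a constant $S_0$ such that the action is at most $-\Omega(\eta_i^3)$ whenever $|s_i|>S_0$.

Finally, let $|s_i|\le S_0$. Between $t_i$ and $t$, the slower clocks are then bounded and the present pulse vanishes. So (4) gives $x_{i,a}=s_i^a/a!+o(1)$. Before the core, we have $s_i\ge d-1$, and after it, $s_i\le0$. In both cases, the observation covers all groups of level $i$. ∎
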